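\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand\cA{{\cal A}}
\newcommand\cE{{\cal E}}
\newcommand\cG{{\cal G}}
\newcommand\cR{{\cal R}}
\newcommand\cS{{\cal S}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\def\div{\mathrm{div}\,}
\def\tr{\mathrm{tr}\,}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bN{{\mathbf N}}
\def\bT{{\mathbf T}}
\def\Id{{\mathbf I}}
\def\eps{\varepsilon}
\def\cvarg{{\mathrm{CVaR}_\gamma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Risk-averse optimal design: a sharp approximation threshold}
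\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the risk-averse maximization of the energy of a mixture of two
isotropic conductors $\alpha<\beta$ under a random load, in dimension $d\ge2$,
with a bound on the amount of the phase $\alpha$. The problem is relaxed by
homogenization, and a design is assessed by its gain over the pure phase
$\beta$. Let $\kappa=(\beta+(d-1)\alpha)/(d\beta)$. For the conditional
value-at-risk at any fixed level in $(0,1)$, on the unit cube, with a finite
list of piecewise constant load scenarios as input, we prove that the fraction
$\kappa$ of the optimal gain can be reached in polynomial time up to a
prescribed additive tolerance, and that reaching any larger fraction is NP-hard.
If the volume bound is replaced by a linear penalty, reaching any positive
fraction is NP-hard. For the problem with a volume bound and any convex monotone
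risk measure, we also show that every design satisfying the first-order
optimality conditions reaches the fraction $\kappa^2$. This constant is attained
in an example.
\end{abstract}

\section{Introduction}

Homogenization restores the existence of solutions in two-phase optimal design
and provides optimality conditions on which algorithms can be built
\cite{MT,A}. When the energy under a single deterministic load is maximized, the
relaxed problem even reduces to a convex one \cite{MT}. For several loads, or
for random ones, such a reduction is available in special situations, notably
under spherical symmetry \cite{V16,V18}. Random loads were also studied in
\cite{BM}.

Alphonse, Kun\v stek and Vrdoljak \cite{AKV} recently introduced risk measures
into this theory. They proved existence, derived first-order conditions, and
applied an optimality criteria method to the maximization of the energy under
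the conditional value-at-risk (CVaR). Their computed designs depend little on
the initial guess, although the admissible set is not convex. This raises two
questions. How far from optimal can a design be if it satisfies the first-order
conditions? And how close to the optimum can any efficient method be guaranteed
to come? We answer both with explicit sharp constants.

We first describe the problem. Let $\Omega\subset\R^d$, $d\ge2$, be open and
bounded, and let $0<\alpha<\beta$. A relaxed design is a pair $(\theta,\bA)$,
where $\theta$ is the local fraction of the phase $\alpha$ and $\bA$ belongs to
the set $K(\theta)$ of effective conductivities, recalled in \eqref{eq:K}. We
write
\[
\cA=\{(\theta,\bA)\in L^\infty(\Omega;[0,1]\times{\rm Sym}_d):
\bA\in K(\theta)\text{ a.e.}\},
\]
and $\cA_q$ for the subset on which $\int_\Omega\theta\le q$. Given a
probability space $(S,{\cal F},\mathbb P)$ and $f\in L^2(S;H^{-1}(\Omega))$, the
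state $u(s)\in H^1_0(\Omega)$ and the energy are defined by
\[
-\div(\bA\nabla u(s))=f(s),\qquad \cE(\bA)(s)=\langle f(s),u(s)\rangle .
\]
For a convex monotone risk measure $\cR$, we study
\begin{equation}\tag{P}\label{P}
\min_{(\theta,\bA)\in\cA_q}\cR[-\cE(\bA)]
\end{equation}
and, for $\lambda\ge0$, the penalized version used in \cite[\S4.1]{AKV},
\begin{equation}\tag{P$_\lambda$}\label{Pl}
\min_{(\theta,\bA)\in\cA}\cR[-\cE(\bA)]+\lambda\int_\Omega\theta .
\end{equation}
The worst admissible design for \eqref{P} is the pure phase $(0,\beta\Id)$. We
define the \emph{gain} of a design and the optimal gain by
\[
\cG(\bA)=\cR[-\cE(\beta\Id)]-\cR[-\cE(\bA)],\qquad
\cG^*=\sup_{(\theta,\bA)\in\cA_q}\cG(\bA).
\]
Comparing $\cG(\bA)$ with $\cG^*$ amounts to measuring the error relative to the
range of the objective, as is customary in nonconvex programming \cite{BR}.

Our results are expressed through the number
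\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta+(d-1)\alpha}{d\beta}\in\Bigl(\frac1d,1\Bigr).
\end{equation}
In the first two statements, $\Omega$ is the unit cube and $\cR=\cvarg$. The
numbers $\alpha$, $\beta$ and $\gamma\in(0,1)$ are arbitrary but fixed and
rational. The input is a finite list of piecewise constant load scenarios, and
an additive tolerance is allowed (Definition \ref{def:ratio}).
\begin{enumerate}[label=(\roman*)]
\item A design with gain $\kappa\cG^*$ can be computed in polynomial time
(Theorem \ref{thm:alg}).
\item Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm guarantees the
gain $\rho\cG^*$ for a constant $\rho>\kappa$. For \eqref{Pl}, no positive
fraction of the optimal gain can be guaranteed (Theorem \ref{thm:hard}).
\item For general $\Omega$, $f$ and $\cR$ as above, every stationary design of
\eqref{P} has gain at least $\kappa^2\cG^*$, and equality can occur
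(Theorem \ref{thm:stat}).
\end{enumerate}
The algorithm in (i) solves a convex problem for $\theta$ and then places the
isotropic Hashin--Shtrikman composite \cite{HS} at every point. Statement (ii),
our main result, says that no efficient method has a better worst-case
guarantee, however it chooses layouts and microstructures.

\begin{example}
For $d=2$ and $\beta=2\alpha$, the threshold is $3/4$, whereas stationarity
guarantees $9/16$. For $d=3$ and $\beta=10\alpha$, these numbers are $0.4$ and
$0.16$. The threshold does not depend on $\gamma$, so it applies also to the
level $\gamma=0.9$ chosen in \cite{AKV}.
\end{example}

\begin{remark}
NP-hardness has long been known for truss design with discrete member sizes
\cite{YTB}. Problem \eqref{P} has no discrete variables and admits every
composite, and we are not aware of an earlier approximation threshold for a
homogenized design problem. Several ingredients of our proofs are known. The
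convex problem is the one based on the harmonic mean in \cite{MT,V16}. For a
comparison of convex and Hashin--Shtrikman based formulations in elasticity, see
\cite{TSM}. Lemma \ref{lem:cell} is a localized form of the trace bound for
polarization tensors \cite{L,CV}. The set system in Lemma \ref{lem:cover} adapts
Feige's construction for maximum coverage \cite{F}, which builds on \cite{LY}.
Constant-factor guarantees for stationary points also occur in continuous
submodular maximization \cite{HSK}.
\end{remark}

The paper is organized as follows. Section \ref{sec:convex} recalls the set of
composites and analyzes the algorithm. Section \ref{sec:stat} treats stationary
designs. The hardness result is proved in Section \ref{sec:hard}, and Section
\ref{sec:conclusion} lists the cases that remain open.

\section{Composites and a convex approximation}\label{sec:convex}

Throughout, we use the abbreviations
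\[
c=\frac\beta\alpha-1,\qquad r=\frac1\alpha-\frac1\beta=\frac c\beta,
\qquad\text{so that}\qquad \kappa=\frac{1+c/d}{1+c}.
\]
Let $a^-_\vartheta=(\beta^{-1}+r\vartheta)^{-1}$ and
$a^+_\vartheta=\vartheta\alpha+(1-\vartheta)\beta$. We have
$K(0)=\{\beta\Id\}$ and $K(1)=\{\alpha\Id\}$. For $0<\vartheta<1$, the set
$K(\vartheta)$ consists of the symmetric matrices whose eigenvalues
$a_i\in[a^-_\vartheta,a^+_\vartheta]$ satisfy
\begin{equation}\label{eq:K}
\begin{aligned}
\sum_{i=1}^d\frac1{a_i-\alpha}&\le\frac1{a^-_\vartheta-\alpha}
 +\frac{d-1}{a^+_\vartheta-\alpha},\\
\sum_{i=1}^d\frac1{\beta-a_i}&\le\frac1{\beta-a^-_\vartheta}
 +\frac{d-1}{\beta-a^+_\vartheta}.
\end{aligned}
\end{equation}
By \cite{MT,LC}, see also \cite[Chapter 2]{A}, for every $(\theta,\bA)\in\cA$
there are characteristic functions
$\chi_n\stackrel*\rightharpoonup\theta$ such that
$(\alpha\chi_n+\beta(1-\chi_n))\Id$ $H$-converges to $\bA$. In particular, the
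energies converge for every load in $H^{-1}(\Omega)$.

It is convenient to use the parametrization of sequential laminates. For
$\vartheta,m\in[0,1]$, put
\begin{equation}\label{eq:a}
a(\vartheta,m)=\alpha+\frac{\alpha c(1-\vartheta)}{1+c\vartheta m}
=\alpha\,\frac{1+c(1-\vartheta+\vartheta m)}{1+c\vartheta m}.
\end{equation}
A direct calculation gives
\begin{equation}\label{eq:a2}
\frac1{a(\vartheta,m)}-\frac1\beta
=\frac{r\vartheta(1+cm)}{1+c(1-\vartheta+\vartheta m)},\qquad
\frac{\partial a}{\partial\vartheta}=-\frac{\alpha c(1+cm)}{(1+c\vartheta m)^2}.
\end{equation}
We denote by $\Lambda$ the simplex $\{m\in[0,1]^d:\sum_im_i=1\}$.

\begin{lemma}\label{lem:K}
If $m\in\Lambda$, every symmetric matrix with eigenvalues $a(\vartheta,m_i)$
belongs to $K(\vartheta)$. If $0<\vartheta<1$, every matrix in $K(\vartheta)$
has eigenvalues $a(\vartheta,m_i)$ with $m_i\ge0$ and $\sum_im_i\le1$.
\end{lemma}
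\begin{proof}
The cases $\vartheta=0,1$ are clear. Otherwise $a(\vartheta,\cdot)$ decreases
strictly from $a^+_\vartheta$ to $a^-_\vartheta$. Since $1/(a-\alpha)$ is affine
and increasing in $m$, the first inequality in \eqref{eq:K} is equivalent to
$\sum_im_i\le1$. The function
\[
\frac1{\beta-a}=\frac1{\alpha c\vartheta}
\Bigl(\vartheta+\frac{1-\vartheta}{1+cm}\Bigr)
\]
is convex in $m$. The second inequality is an equality at the vertices of
$\Lambda$, and therefore holds on all of $\Lambda$.
\end{proof}

We shall use the two variational principles
\begin{align}
\cE(\bA)&=\max_{v\in H^1_0(\Omega)}\ 2\langle f,v\rangle
 -\int_\Omega\bA\nabla v\cdot\nabla v,\label{eq:primal}\\
\cE(\bA)&=\min\Bigl\{\int_\Omega\bA^{-1}\sigma\cdot\sigma:
 \sigma\in L^2(\Omega;\R^d),\ -\div\sigma=f\Bigr\}.\label{eq:dual}
\end{align}
By the second one, $\cE$ is concave and nondecreasing as a function of
$\bA^{-1}$.

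\begin{assumption}\label{ass:R}
The map $\cR\colon L^1(S)\to\R$ is convex, and $X\le Y$ a.s.\ implies
$\cR[X]\le\cR[Y]$.
\end{assumption}

For $0<\gamma\le1$, this holds for $\cvarg$, which is given by
\[
L_\gamma[X]:=-\cvarg[-X]
=\min\{\E[\pi X]:0\le\pi\le1/\gamma,\ \E[\pi]=1\}.
\]
Thus $L_\gamma[X]$ is the mean of the lowest $\gamma$-fraction of the outcomes.
Note that $|L_\gamma[X]-L_\gamma[Y]|\le\|X-Y\|_\infty$, and that
$\mathbb P(X\le t)\ge\gamma$ implies $L_\gamma[X]\le t$.

The function $\theta\mapsto\cG(a^-_\theta\Id)$ is concave. In general
$a^-_\theta\Id$ is not a composite, but it can be replaced by one at a
controlled cost.

\begin{lemma}\label{lem:round}
Under Assumption \ref{ass:R}, let $(\theta,\bA)\in\cA$ and
$\bA_\theta=a(\theta,1/d)\Id$. Then $(\theta,\bA_\theta)\in\cA$ and
\[
\cG(\bA_\theta)\ge\kappa\,\cG(a^-_\theta\Id)\ge\kappa\,\cG(\bA).
\]
\end{lemma}
\begin{proof}
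Admissibility follows from Lemma \ref{lem:K}, and the second inequality from
$\bA\ge a^-_\theta\Id$. By \eqref{eq:a2},
\[
\frac1{a(\theta,1/d)}\ge\frac1\beta+\kappa r\theta
=\frac{1-\kappa}\beta+\frac\kappa{a^-_\theta}.
\]
Hence $\cE(\bA_\theta)\ge(1-\kappa)\cE(\beta\Id)+\kappa\cE(a^-_\theta\Id)$
a.s. The monotonicity and convexity of $\cR$ give the first inequality.
\end{proof}

We now specify the computational problem.

\begin{definition}\label{def:ratio}
Fix $d\ge2$ and rational numbers $0<\alpha<\beta$ and $\gamma\in(0,1]$. Let
$\Omega=(0,1)^d$ and $\cR=\cvarg$. A \emph{grid function} is a function with
rational values which is constant on the cubes of a uniform grid of $\Omega$. It
is encoded by listing its values. An \emph{instance} of \eqref{P} consists of
finitely many loads, which are grid functions with values in $[-1,1]$, their
rational probabilities, and a rational $q\in(0,1]$.

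An algorithm has \emph{ratio} $\rho$ if, given an instance and a tolerance
$\tau$ with $1/\tau\in\mathbb N$, it returns grid functions
$(\theta,\bA)\in\cA_q$ with
\[
\cG(\bA)\ge\rho\,\cG^*-\tau,
\]
in time polynomial in $1/\tau$ and in the length of the instance. For
\eqref{Pl} the definition is the same, with $\lambda$, $\cA$ and
$\cG(\bA)-\lambda\int_\Omega\theta$ in place of $q$, $\cA_q$ and $\cG(\bA)$.
\end{definition}

Let $\cE_N(\theta)$ be the maximum in \eqref{eq:primal} for
$\bA=a^-_\theta\Id$ when $v$ is restricted to the P1 finite elements on the
standard triangulation of the grid of mesh $1/N$.

\begin{algorithm}\label{alg}\leavevmode
\begin{description}
\item[Step 1 (Grid).] Refine the grid of the instance to a mesh $1/N$ with
$N\ge C_0\tau^{-2}$, where $C_0=C_0(d,\alpha,\beta)$.
\item[Step 2 (Convex problem).] Among the grid functions $0\le\theta\le1$ with
$\int_\Omega\theta\le q$, maximize $L_\gamma[\cE_N(\theta)]$ to within $\tau/2$.
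\item[Step 3 (Microstructure).] Return $(\theta,a(\theta,1/d)\Id)$.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a suitable $C_0$, Algorithm \ref{alg} has ratio $\kappa$ for \eqref{P}.
\end{theorem}
\begin{proof}
We first show that for every measurable $0\le\theta\le1$ there is a function
$0\le\theta_N\le1$, constant on the grid cubes and with the same integral, such
that
\begin{equation}\label{eq:disc}
\cE_N(\theta_N)\ge\cE(a^-_\theta\Id)-CN^{-1/2}\qquad\text{whenever }|f|\le1.
\end{equation}
Here $C$ depends only on $d,\alpha,\beta$. Let $u$ be the state for
$a^-_\theta\Id$. Extend $\theta$ evenly and $u$ oddly across the faces of
$\Omega$ to periodic functions. Convolve them with a radial mollifier of radius
$\delta=N^{-1/2}$. The results satisfy
$\int_\Omega\theta_\delta=\int_\Omega\theta$, $u_\delta\in H^1_0(\Omega)$, and
\[
\|u_\delta-u\|_{L^2}\le C\delta,\qquad
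\|u_\delta\|_{H^2}+\|\nabla\theta_\delta\|_{L^\infty}\le C/\delta .
\]
The function $(\xi,\vartheta)\mapsto|\xi|^2/(\beta^{-1}+r\vartheta)$ is convex,
so Jensen's inequality yields
\[
\int_\Omega a^-_{\theta_\delta}|\nabla u_\delta|^2
\le\int_\Omega a^-_\theta|\nabla u|^2 .
\]
Let $\theta_N$ be given by the averages of $\theta_\delta$ on the grid cubes,
and let $u_N$ be the Scott--Zhang interpolant of $u_\delta$ \cite{SZ}. Then
$\|\theta_N-\theta_\delta\|_{L^\infty}+\|u_N-u_\delta\|_{H^1}\le C/(N\delta)$.
Testing with $u_N$ proves \eqref{eq:disc}.

The function $\cE_N$ is concave, being a partial maximum of a jointly concave
function. Hence Step 2 maximizes a bounded concave function over a rational
polytope which contains $[0,q]^{N^d}$. Its value and a supergradient are found
exactly by solving one linear system per scenario and sorting the energies. The
ellipsoid method \cite{GLS} therefore carries out Step 2 in polynomial time.

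Take $C_0\ge4C^2$. By \eqref{eq:disc} and
$\cE_N(\theta)\le\cE(a^-_\theta\Id)$, the computed $\theta$ satisfies
$\cG(a^-_\theta\Id)\ge\cG(a^-_{\theta'}\Id)-\tau\ge\cG(\bA')-\tau$ for all
$(\theta',\bA')\in\cA_q$. Lemma \ref{lem:round} completes the proof.
\end{proof}

\section{What the necessary conditions guarantee}\label{sec:stat}

In this section $\Omega$ and $f$ are again general. For a positive semidefinite
matrix $\bB$, let $\Phi(\vartheta,\bB)=\min_{\bA\in K(\vartheta)}\bA:\bB$.

\begin{definition}\label{def:stat}
A design $(\theta,\bA)\in\cA_q$ with state $u$ is \emph{stationary} if there are
a subgradient $\pi\in\partial\cR(-\cE(\bA))\subset L^\infty(S)$ and
$\lambda\ge0$ with $\lambda(q-\int_\Omega\theta)=0$ such that, for
$\bB=\E[\pi\nabla u\otimes\nabla u]$ and almost everywhere in $\Omega$,
\begin{equation}\label{eq:stat}
\bA:\bB=\Phi(\theta,\bB),\qquad
\frac{\partial\Phi}{\partial\vartheta}(\theta,\bB)+\lambda\
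\begin{cases}\ge0&\text{if }\theta<1,\\ \le0&\text{if }\theta>0.\end{cases}
\end{equation}
\end{definition}

The derivative is one-sided at $\theta=0,1$. These are the conditions of
\cite[\S3]{AKV} for our objective, with $\lambda$ as the multiplier of the
volume constraint. The matrix called $\mathbf M^*$ there is $-\bB$. Fixed points
of the optimality criteria method of \cite{AKV} satisfy \eqref{eq:stat}.

\begin{lemma}\label{lem:point}
Suppose that $\theta\in[0,1]$, $\bA\in K(\theta)$, $\bB\ge0$ and $\lambda\ge0$
satisfy \eqref{eq:stat}. Put $\bN=\bA\bB\bA$ and
$D=(\bA^{-1}-\beta^{-1}\Id):\bN$. Then
\begin{equation}\label{eq:point}
r\vartheta\,\tr\bN\le\frac\lambda\kappa(\vartheta-\theta)+\frac D{\kappa^2}
\qquad\text{for all }\vartheta\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
If $\bB=0$, then \eqref{eq:stat} gives $\lambda\theta=0$ and the claim is clear.
Let $\bB\ne0$. The matrix $\bA$ minimizes $\bA:\bB$ among its own rotations, so
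it commutes with $\bB$. Let $a_i$ and $b_i$ be the eigenvalues in a common
basis. We claim that there is $m\in\Lambda$ with $a_i=a(\theta,m_i)$ such that
\begin{equation}\label{eq:kkt}
p_i:=\frac{b_i}{(1+c\theta m_i)^2}\quad\text{equals}\quad
p^*:=\max_jp_j\quad\text{whenever }m_i>0 .
\end{equation}
For $0<\theta<1$, take $m$ from Lemma \ref{lem:K}. If $\sum_im_i<1$, we could
decrease $\bA:\bB$ by raising an $m_i$ with $b_i>0$ until the sum is $1$. Thus
$m\in\Lambda$, and $m$ minimizes $\sum_ib_i/(1+c\theta m_i)$ over $\Lambda$.
This gives \eqref{eq:kkt}. For $\theta=1$, choose $m$ as a minimizer of the same
sum. For $\theta=0$, choose the vertex of $\Lambda$ corresponding to a largest
$b_i$.

The function $\vartheta\mapsto\sum_ia(\vartheta,m_i)b_i$ lies above
$\Phi(\cdot,\bB)$ and touches it at $\theta$. By \eqref{eq:a2}, its derivative
there is $-\psi$, where $\psi=\alpha c\sum_ip_i(1+cm_i)$. Consequently,
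\begin{equation}\label{eq:psi}
\psi\le\lambda\ \text{ if }\theta<1,\qquad \psi\ge\lambda\ \text{ if }\theta>0 .
\end{equation}

By \eqref{eq:a}, the eigenvalues of $\bN$ are
$\alpha^2p_i(1+c(1-\theta+\theta m_i))^2\le\beta^2p_i$. Since
$\sum_ip_im_i=p^*\ge\frac1d\sum_ip_i$, we get
\begin{equation}\label{eq:I}
\kappa r\,\tr\bN\le\alpha c\Bigl(1+\frac cd\Bigr)\sum_ip_i\le\psi .
\end{equation}
Next, by \eqref{eq:kkt}, the number $p_i(1+cm_i)$ is at least $p^*(1+c/d)$ if
$m_i\ge1/d$, and at most $p^*(1+c/d)$ otherwise. Hence
$\sum_ip_i(1+cm_i)(m_i-1/d)\ge0$. Using \eqref{eq:a2} and
$1-\theta+\theta m_i\ge m_i$, we obtain
\begin{equation}\label{eq:II}
\begin{aligned}
D&=r\alpha^2\theta\sum_ip_i(1+cm_i)\bigl(1+c(1-\theta+\theta m_i)\bigr)\\
&\ge r\alpha^2\theta\Bigl(1+\frac cd\Bigr)\sum_ip_i(1+cm_i)
=\kappa\theta\psi\ge\kappa\theta\lambda .
\end{aligned}
\end{equation}
If $\theta<1$, then $r\,\tr\bN\le\lambda/\kappa$ by \eqref{eq:psi} and
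\eqref{eq:I}, and \eqref{eq:point} follows from \eqref{eq:II}. If $\theta=1$,
then $r\,\tr\bN=D$, and \eqref{eq:II} gives
$\vartheta D+(1-\vartheta)\lambda/\kappa\le D/\kappa^2$, which is again
\eqref{eq:point}.
\end{proof}

\begin{theorem}\label{thm:stat}
Under Assumption \ref{ass:R}, every stationary design of \eqref{P} satisfies
\[
\cG(\bA)\ge\kappa^2\cG^* .
\]
On the unit cube, with $q=1/2$, there are $d$ equally likely loads in
$H^{-1}(\Omega)$ and a design which, for $\cR=\cvarg$ and every
$\gamma\in(0,1]$, is stationary and satisfies $\cG(\bA)=\kappa^2\cG^*>0$.
\end{theorem}
\begin{proof}
The monotonicity of $\cR$ implies $\pi\ge0$, so $\bB\ge0$. Let
$(\theta',\bA')\in\cA_q$. We use the subgradient inequality, and then
\eqref{eq:dual} with the trial field $\bA\nabla u$, to find
\[
\cG(\bA')-\cG(\bA)\le\E\bigl[\pi(\cE(\bA')-\cE(\bA))\bigr]
\le\int_\Omega\bigl((\bA')^{-1}-\bA^{-1}\bigr):\bN .
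\]
Since $(\bA')^{-1}\le(\beta^{-1}+r\theta')\Id$, this gives
\[
\cG(\bA')-\cG(\bA)\le\int_\Omega(r\theta'\,\tr\bN-D).
\]
The choice $(\theta',\bA')=(0,\beta\Id)$ shows that $\int_\Omega D\le\cG(\bA)$.
For a general choice we have $\lambda\int_\Omega(\theta'-\theta)\le0$, so Lemma
\ref{lem:point} yields
\[
\cG(\bA')\le\cG(\bA)+(\kappa^{-2}-1)\int_\Omega D\le\kappa^{-2}\cG(\bA).
\]

For the example, recall that every box carries a Lipschitz map into $\R^d$ which
vanishes on the boundary and whose gradient lies in the orthogonal group $O(d)$
a.e.\ \cite[Chapter 7]{DM}. Split the cube into two boxes $\Omega_1,\Omega_2$ of
equal volume. Take $v=(v^1,\dots,v^d)$ vanishing on both boundaries, with
$\nabla v\in\kappa\,O(d)$ on $\Omega_1$ and $\nabla v\in O(d)$ on $\Omega_2$.
The loads are $-\Delta v^i$. If the conductivity $a$ is a scalar constant on
each box, the states are $v^i/a$ and all $d$ energies coincide. Then
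$\pi\equiv1$ is a subgradient.

Place $\alpha$ in $\Omega_1$ and $\beta$ in $\Omega_2$. Then
$\bB=\kappa^2\Id/(d\alpha^2)$ on $\Omega_1$ and $\bB=\Id/(d\beta^2)$ on
$\Omega_2$. Lemma \ref{lem:K} and the convexity of $a(\vartheta,\cdot)$ give
$\Phi(\vartheta,b\Id)=db\,a(\vartheta,1/d)$. By \eqref{eq:a2}, we have
$\partial_\vartheta\Phi(\theta,\bB)=-\kappa r$ on both boxes. The design is
therefore stationary with $\lambda=\kappa r$, and its gain is $\kappa^2r/2$.
Exchanging the phases gives the gain $r/2$, which is optimal by the first part.
\end{proof}

\section{Hardness for the conditional value-at-risk}\label{sec:hard}

We divide $\Omega$ into cells and let each scenario load a few of them. Per unit
of material, a small amount of the phase $\alpha$ in a cell will yield at most
about $\kappa$ times the gain of a full cell. To do better than $\kappa$, a
design must put a substantial amount into some loaded cell of almost every
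scenario. This is a covering problem.

\subsection{A single cell}

Let $Q=(0,1)^d$ and $\eps\in(0,1)$. There are $v^1,\dots,v^{2d}\in C_c^\infty(Q)$
such that
\begin{equation}\label{eq:v}
\frac1{2d}\sum_{i=1}^{2d}\nabla v^i\otimes\nabla v^i\le\frac1d\,\Id
\quad\text{in }Q,\qquad \int_Q|\nabla v^i|^2=1-\eps\quad\text{for each }i.
\end{equation}
Indeed, choose $\varphi\in C_c^\infty(Q)$ with $\max|\varphi|<1$ and
$\int\varphi^2>1-\eps$. Consider the functions
$\sqrt2\,\varphi\cos(Mx_j)/M$ and $\sqrt2\,\varphi\sin(Mx_j)/M$ for
$1\le j\le d$. For them, the matrix in \eqref{eq:v} equals
$\varphi^2\Id/d+M^{-2}\nabla\varphi\otimes\nabla\varphi$, and each Dirichlet
integral tends to $\int\varphi^2$ as $M\to\infty$. It suffices to fix a large
$M$ and multiply each function by a factor smaller than one.

\begin{lemma}\label{lem:cell}
There is a rational $y_0\in(0,1)$, depending only on $\eps$ and $d$, with the
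following property. Let $\chi$ be a characteristic function on $Q$ with
$y=\int_Q\chi<y_0$. Then there are $\sigma^i\in L^2(Q;\R^d)$, compactly
supported in $Q$, such that $\div\sigma^i=\Delta v^i$ and
\[
\frac1{2d}\sum_{i=1}^{2d}\int_Q\Bigl(\frac1\beta+r\chi\Bigr)|\sigma^i|^2
\le\frac{1-\eps}\beta+(\kappa+\eps)\,ry .
\]
\end{lemma}
\begin{proof}
Extend $\chi$ by zero, let $\phi$ be its Newtonian potential, so that
$\Delta\phi=\chi$, and put $\bT=\nabla^2\phi-\chi\Id$. From
$|\nabla\phi|\le C|x|^{1-d}*\chi$ we get
$\|\nabla\phi\|_{L^\infty}\le Cy^{1/d}$ and $\|\nabla\phi\|_{L^1(Q)}\le Cy$.
Define the vector fields $w^i$ by
\[
w^i_k=\sum_{l=1}^d\partial_l\bigl(\partial_k\phi\,\partial_lv^i
-\partial_l\phi\,\partial_kv^i\bigr).
\]
They are compactly supported in $Q$, and divergence free by antisymmetry.
Moreover,
\[
w^i=\bT\nabla v^i+e^i,\qquad e^i=(\Delta v^i\,\Id-\nabla^2v^i)\nabla\phi,\qquad
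\|e^i\|_{L^2}^2\le C_1y^{1+1/d},
\]
where $C_1$ depends only on $\eps$ and $d$.

Set $t=1-\alpha/\beta$ and $\sigma^i=\nabla v^i+tw^i$. Since $w^i$ is orthogonal
to $\nabla v^i$ and $t^2/\beta=rt(1-t)$,
\[
\int_Q\Bigl(\frac1\beta+r\chi\Bigr)|\sigma^i|^2=\frac{1-\eps}\beta
+r\Bigl[t(1-t)\int_Q|w^i|^2+\int_Q\chi|\nabla v^i+tw^i|^2\Bigr].
\]
If $w^i$ is replaced by $\bT\nabla v^i$, then by \eqref{eq:v} the average of the
bracket over $i$ is at most
\begin{equation}\label{eq:main}
\frac1d\int_{\R^d}\Bigl(t(1-t)|\bT|^2+|\chi\Id+t\bT|^2\Bigr),
\end{equation}
with the Frobenius norm. The Fourier transform of $\bT$ is
$-\hat\chi(\xi)(\Id-\xi\otimes\xi/|\xi|^2)$. By Plancherel's theorem,
\eqref{eq:main} equals
\[
\frac yd\Bigl(t(1-t)(d-1)+1+(d-1)(1-t)^2\Bigr)
=\frac yd\Bigl(1+(d-1)\frac\alpha\beta\Bigr)=\kappa y .
\]
We restore $e^i$ by the triangle inequality, using $t(1-t)+t^2\le1$. The average
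of the bracket is then at most $y(\sqrt\kappa+\sqrt{C_1}\,y^{1/(2d)})^2$. As
$\kappa<1$, this is at most $(\kappa+\eps)y$ for all $y$ below a threshold which
depends only on $\eps$ and $d$.
\end{proof}

\subsection{A covering problem}

We use the hardness of label cover. It follows from the PCP theorem
\cite{AS,ALMSS} and the parallel repetition theorem \cite{R}. For the regular
form stated here, see \cite[\S2]{F}.

\begin{theorem}[Label cover]\label{thm:LC}
For every $\delta>0$ there are finite sets $X,Y$ for which the following problem
is NP-hard. The input is a bipartite graph with vertex classes $V,V'$, in which
vertices of the same class have the same positive degree, and a map
$P_{vw}\colon X\to Y$ for each edge $vw$. A labeling $\ell\colon V\to X$,
$\ell\colon V'\to Y$ satisfies the edge $vw$ if $P_{vw}(\ell(v))=\ell(w)$. One
has to distinguish the case where some labeling satisfies all edges from the
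case where every labeling satisfies at most a fraction $\delta$ of them.
\end{theorem}

We need a version of set cover whose negative instances also control fractional
solutions.

\begin{lemma}\label{lem:cover}
Let $\eps,y_0\in(0,1)$ be rational. There are $W\in\mathbb N$ and a rational
$\gamma_0\in(0,1)$ for which the following problem is NP-hard. The input is a
finite set $J$, a list $\cS$ of $W$-element subsets of $J$, possibly with
repetitions, and an integer $1\le k\le|J|$. Call $y\in[0,1]^J$
\emph{$\mu$-dilute} if at least a fraction $\gamma_0$ of the members $\Sigma$ of
$\cS$ satisfy
\begin{equation}\label{eq:dilute}
\max_{j\in\Sigma}y_j<y_0,\qquad\sum_{j\in\Sigma}y_j\le(1+\eps)\mu .
\end{equation}
One has to distinguish between the two cases
\begin{enumerate}
\item[\rm(Y)] some $k$-element subset of $J$ meets every member of $\cS$;
\item[\rm(N)] for every $\mu\in[0,8]$, every $y\in[0,1]^J$ with
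$\sum_jy_j\le\mu k$ is $\mu$-dilute.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $p\ge2$ such that $\zeta=p/(p-1)$ satisfies
$\zeta^3\le1+\eps/2$. Put $M=\lceil16p/y_0\rceil$ and $\delta=p^{-3}M^{-2}$, and
take an instance of Theorem \ref{thm:LC}. Let $k=|V|$ and $W=p|X|$. The set $J$
consists of $V\times X$ and of $n_*=\lceil32Wk/(\eps y_0)\rceil$ further
elements, arranged in a cycle.

We describe a random member of $\cS$, all choices being uniform. Choose
$w\in V'$, then $p$ independent neighbors $v_1,\dots,v_p$ of $w$, and a map
$z\colon Y\to\{1,\dots,p\}$. Let
\[
\Sigma_0=\bigcup_{i=1}^p\{(v_i,x):z(P_{v_iw}(x))=i\}.
\]
Then $\Sigma$ is obtained by adding $W-|\Sigma_0|$ consecutive elements of the
cycle, from a random starting point. The list $\cS$ contains one set for each
outcome, and has polynomial length.

Suppose that $\ell$ satisfies all edges. For $i=z(\ell(w))$ we have
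$(v_i,\ell(v_i))\in\Sigma_0$. Thus $\{(v,\ell(v)):v\in V\}$ shows that (Y)
holds.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the
edges, and let $\mu,y$ be as in (N). Write $s_v=\sum_xy_{(v,x)}$ and
$H_v=\{x:y_{(v,x)}\ge y_0\}$. Each $v_i$ is uniformly distributed in $V$, so
$\E[s_{v_i}]\le\mu$. By Markov's inequality, with probability at least $1/p$,
\begin{equation}\label{eq:markov}
\sum_{i=1}^ps_{v_i}\le\zeta p\mu,\qquad\text{and hence}\qquad
\sum_{i=1}^p|H_{v_i}|\le M .
\end{equation}

For $i\ne j$, consider the event that $|H_{v_i}|,|H_{v_j}|\le M$ and that
$P_{v_iw}(H_{v_i})$ meets $P_{v_jw}(H_{v_j})$. We claim that its probability is
at most $M^2\delta$. Indeed, label each $v$ by a random element of $H_v$.
Independently, let each $w$ choose a random neighbor $v'$ and a random
$x'\in H_{v'}$, and take the label $P_{v'w}(x')$. Use arbitrary labels when
these sets are empty. The expected fraction of satisfied edges is at least
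$M^{-2}$ times the probability of our event, which proves the claim.

Since $\binom p2M^2\delta\le1/(2p)$, with probability at least $1/(2p)$ the
bounds \eqref{eq:markov} hold and the sets $P_{v_iw}(H_{v_i})$ are pairwise
disjoint. Fix such $w,v_1,\dots,v_p$. All $j\in\Sigma_0$ have $y_j<y_0$ exactly
when $z\ne i$ on $P_{v_iw}(H_{v_i})$ for each $i$. This forbids a single value
in each of at most $M$ coordinates of $z$, so it has probability at least
$2^{-M}$. Conditionally on it, each coordinate takes any given value with
probability at most $1/(p-1)$. The conditional expectation of
$\sum_{j\in\Sigma_0}y_j$ is therefore at most
\[
\frac1{p-1}\sum_{i=1}^ps_{v_i}\le\zeta^2\mu .
\]
With conditional probability at least $1/p$, this sum is at most
$\zeta^3\mu\le(1+\eps/2)\mu$.

Finally, given $\Sigma_0$, the sum of $y$ over $\Sigma\setminus\Sigma_0$ has
expectation at most $W\mu k/n_*$. With probability at least $1/2$, it is at most
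$\eps y_0\mu/16\le\min\{\eps\mu,y_0\}/2$. Thus \eqref{eq:dilute} holds with
probability at least $\gamma_0=2^{-M}/(4p^2)$, which proves (N).
\end{proof}

\subsection{The approximation threshold}

\begin{theorem}\label{thm:hard}
Fix $d\ge2$ and rational numbers $0<\alpha<\beta$ and $\gamma\in(0,1)$. In the
setting of Definition \ref{def:ratio}, each of the following statements implies
${\rm P}={\rm NP}$.
\begin{enumerate}[label=\rm(\roman*)]
\item There is an algorithm for \eqref{P} with a ratio $\rho>\kappa$.
\item There is an algorithm for \eqref{Pl} with a ratio $\rho>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps>0$ be a small rational number, to be fixed in Step 4 in terms of
$\rho$ and $\kappa$. Take $v^i$ from \eqref{eq:v}, $y_0$ from Lemma
\ref{lem:cell}, and $W,\gamma_0$ from Lemma \ref{lem:cover}. Let $(J,\cS,k)$ be
an instance of the covering problem. By a constant we mean a number independent
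of this instance.

\emph{Step 1: the loads.} Let $h=1/n$, where $n$ is a perfect square with
$n^d\ge|J|$, and put
\[
b=rh^d,\qquad E_0=(1-\eps)Wh^d/\beta .
\]
Assign distinct grid cubes $Q_j=x_j+hQ$ to the elements $j\in J$, and let
$v^i_j(x)=h\,v^i((x-x_j)/h)$. The loads
\[
f_{\Sigma,i}=-\Delta\sum_{j\in\Sigma}v^i_j,\qquad\Sigma\in\cS,\quad1\le i\le2d,
\]
are equally likely and have total probability $1/2$. Each has energy $E_0$ in
the pure phase $\beta$.

With probability $1/2$, the load is $f_*=-c_0h^{d/2}\Delta v^1$. It will limit
the benefit of using much material in \eqref{Pl}. We choose the rational
constant $c_0$ so that the energy of $f_*$ in the pure phase $\beta$ lies in
$[E_0+b,E_0+2b]$. We then take the least $n$ as above which also satisfies
$n^d\ge4kc_0^2\|\nabla v^1\|_{L^\infty}^2$.

\emph{Step 2: estimates of the gain.} Put
$\gamma_1=\min\{\gamma,\gamma_0/(4d)\}$. For $(\theta,\bA)\in\cA$, define
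\[
g(\bA)=\frac{L_{\gamma_1}[\cE(\bA)]-L_{\gamma_1}[\cE(\beta\Id)]}b,\qquad
y_j=\frac1{h^d}\int_{Q_j}\theta,\qquad \mu=\frac1{kh^d}\int_\Omega\theta .
\]
Note that $L_{\gamma_1}[\cE(\beta\Id)]=E_0$ and $\sum_jy_j\le\mu k$.

In case (Y), fill the $k$ selected cubes with $\alpha$ and the rest with
$\beta$. If $a_j$ is the conductivity of $Q_j$, the state for $f_{\Sigma,i}$ is
$\sum_{j\in\Sigma}v^i_j/a_j$. Its energy is at least $E_0+(1-\eps)b$, and so is
that of $f_*$. This design has
\begin{equation}\label{eq:yes}
\mu=1,\qquad g(\bA)\ge1-\eps .
\end{equation}

Now let $(\theta,\bA)\in\cA$ be arbitrary. If $\max_{j\in\Sigma}y_j<y_0$, then
\begin{equation}\label{eq:sum}
\frac1{2d}\sum_{i=1}^{2d}\cE(\bA)(\Sigma,i)
\le E_0+(\kappa+\eps)\,b\sum_{j\in\Sigma}y_j .
\end{equation}
For a classical design, this follows by rescaling the fields of Lemma
\ref{lem:cell} to the cubes $Q_j$, $j\in\Sigma$, and using their sum in
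\eqref{eq:dual}. The supports are disjoint, so no cross terms occur. A relaxed
design is a limit of classical ones, along which the energies and the numbers
$y_j$ converge. The condition $y_j<y_0$ is open, so \eqref{eq:sum} passes to the
limit.

If $y$ is $\mu$-dilute, then for each $\Sigma$ satisfying \eqref{eq:dilute},
some $f_{\Sigma,i}$ has energy at most $E_0+(\kappa+\eps)(1+\eps)\mu b$. These
loads have total probability at least $\gamma_0/(4d)\ge\gamma_1$. Hence
\begin{equation}\label{eq:no}
g(\bA)\le(\kappa+\eps)(1+\eps)\mu\qquad\text{if $y$ is $\mu$-dilute.}
\end{equation}
Finally, we use $c_0h^{d/2}\nabla v^1$ in \eqref{eq:dual}, together with
$\bA^{-1}\le(\beta^{-1}+r\theta)\Id$. By the choice of $n$, the energy of $f_*$
is at most $E_0+2b+\mu b/4$. Since $\gamma_1\le1/2$,
\begin{equation}\label{eq:cap}
g(\bA)\le2+\mu/4\qquad\text{for every design.}
\end{equation}

\emph{Step 3: passage to an instance at level $\gamma$.} Replace each
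$\Delta v^i$ by a grid function on $Q$ which has mean zero and lies within
$\eta\le1$ of it in $L^2(Q)$. The original loads have $H^{-1}$ norm at most
$Ch^{d/2}$, where $C$ is a constant. By the Poincar\'e--Wirtinger inequality on
each cube, they change by at most $C\eta h^{d/2}$ in that norm. For a small
enough constant $\eta$, every energy of every design changes by at most
$\eps b$. Thus $g$ changes by at most $2\eps$.

The new loads are grid functions bounded by $C'n$, with a constant
$C'\in\mathbb N$. We divide them by $C'n$. We also add the zero load with
probability $p_0=(\gamma-\gamma_1)/(1-\gamma_1)$, and multiply the other
probabilities by $1-p_0$. This factor is positive because $\gamma<1$. Energies
are nonnegative and $p_0+(1-p_0)\gamma_1=\gamma$. Hence $L_\gamma$ for the new
distribution equals $(1-p_0)\gamma_1/\gamma$ times $L_{\gamma_1}$ for the old
one. The gain $\cG$ for the resulting loads and $\cR=\cvarg$ therefore satisfies
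\begin{equation}\label{eq:omega}
\Bigl|\frac{\cG(\bA)}\omega-g(\bA)\Bigr|\le2\eps\quad\text{on }\cA,\qquad
\omega=\frac{(1-p_0)\gamma_1}\gamma\,\frac b{(C'n)^2}.
\end{equation}
The loads are constructed in polynomial time, and $1/\omega$ is polynomially
bounded. We may thus run an algorithm with a tolerance $\tau\le\eps\omega$ in
polynomial time. From its output we can compute $y$ and $\mu$, and test whether
$y$ is $\mu$-dilute.

\emph{Step 4: conclusion.} For (i), take $q=kh^d$, so that admissibility means
$\mu\le1$. Fix $\eps$ so small that
\[
\rho(1-3\eps)-\eps>(\kappa+\eps)(1+\eps)+2\eps .
\]
In case (N), the vector $y$ of the output is $\mu$-dilute. In case (Y),
\eqref{eq:yes} and \eqref{eq:omega} show that the output has
$\cG/\omega\ge\rho(1-3\eps)-\eps$. By \eqref{eq:no}, $y$ is then not
$\mu$-dilute. The test distinguishes (Y) from (N), and ${\rm P}={\rm NP}$
follows.

For (ii), let $\kappa'=(1+\kappa)/2$ and $\lambda=\kappa'\omega/(kh^d)$, so that
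the penalty equals $\kappa'\omega\mu$. Fix $\eps$ so small that
\[
(\kappa+\eps)(1+\eps)\le\kappa',\qquad\rho(1-\kappa'-3\eps)-\eps>2\eps .
\]
We test whether $\mu>8$ or $y$ is $\mu$-dilute. In case (N), every design passes
this test. By \eqref{eq:no}, \eqref{eq:cap}, \eqref{eq:omega} and
$\kappa'\ge1/2$, a design which passes it has
$\cG-\lambda\int_\Omega\theta\le2\eps\omega$. In case (Y), the output has
\[
\cG-\lambda\int_\Omega\theta\ge\bigl(\rho(1-\kappa'-3\eps)-\eps\bigr)\omega
>2\eps\omega,
\]
so it fails the test. Again ${\rm P}={\rm NP}$ follows.
\end{proof}

\begin{remark}
The good design in case (Y) is classical, and consists of grid cubes, whereas
the bound in case (N) holds for all relaxed designs. Hence Theorem
\ref{thm:hard} remains true if the algorithm may use composites but is only
compared with the best classical design on the grid of the instance.
\end{remark}

\begin{remark}
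One may also measure the ratio for \eqref{P} by the risk-adjusted energy
$L_\gamma[\cE(\bA)]$ itself, without subtracting $L_\gamma[\cE(\beta\Id)]$. As
the latter is nonnegative, Algorithm \ref{alg} then still has ratio at least
$\kappa>1/d$. Conversely, for $\gamma\in(0,1)$, every ratio $\rho>1/d$ is
NP-hard once $\beta/\alpha$ is large enough. Indeed, for given $\eps$, the
numbers $y_0$ and $W$ do not depend on $\alpha$ and $\beta$. In the instance
above, $L_\gamma[\cE(\beta\Id)]/\omega\le W/c+\eps$. Since $W/c\to0$ and
$\kappa\to1/d$ as $c\to\infty$, Step 4 applies if we choose first $\eps$ small
and then $c$ large.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the maximization of the energy under $\cvarg$, $0<\gamma<1$, with a volume
bound and finitely many load scenarios, the largest fraction of the optimal gain
that can be guaranteed in polynomial time is exactly $\kappa$, unless
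${\rm P}={\rm NP}$. The first-order conditions guarantee exactly $\kappa^2$. A
descent method started from the output of Algorithm \ref{alg} retains the better
of these two guarantees.

These are worst-case statements. The hard instances use sign-changing loads, a
growing number of scenarios and, unless $\gamma$ is small, a positive
probability of zero load. We have not determined the threshold in the
risk-neutral case $\gamma=1$, for a fixed number of scenarios, or for Gaussian
loads. The minimization of the energy is not covered either.

\end{document}
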